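\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pos}{\mathit{pos}}

\begin{document}

\title{Distributed Computation of Hamiltonian Cycles in Random Graphs Without Merging Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chatterjee, Fathi, Pandurangan and Pham. Fix $0<\delta\le1$, let $p\ge 80\ln n/n^{\delta}$, and suppose that the nodes know $n$, $p$ and $\delta$. Then a randomized CONGEST algorithm finds a Hamiltonian cycle in $G(n,p)$, with probability $1-O(1/n)$, in $O(n^{\delta}\ln^2 n/\ln\ln n)$ rounds. When $p=c\ln n/n^{\delta}$ for a constant $c\ge80$, every node uses $o(n)$ memory and $o(n)$ computation per round. The original algorithm builds many small cycles and merges them in a second phase. Ours builds paths that already fit end to end, so it has no second phase. The only outside result used in the proof is the Chernoff bound.
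\end{abstract}

\section{Introduction}

A Hamiltonian cycle (HC) of a graph is a cycle containing all of its nodes. Although such cycles are NP-hard to find in general, they are easy to find in the random graph $G(n,p)$, in which each pair of the $n$ nodes forms an edge independently with probability $p$. For a large constant $c$ and $p\ge c\ln n/n$, P\'osa~\cite{posa} proved that an HC exists with probability tending to one, and Angluin and Valiant~\cite{av} found one in nearly linear time. Both arguments use \emph{rotations}, which change one endpoint of a path without changing its set of nodes.

Chatterjee, Fathi, Pandurangan and Pham~\cite{cfpp} studied the problem when the random graph is itself the communication network. Their main theorem (Theorem~10 of~\cite{cfpp}) concerns $p=c\ln n/n^{\delta}$, with $0<\delta\le1$ fixed and $c$ a sufficiently large constant. It gives a CONGEST algorithm that finds an HC with probability $1-O(1/n)$ in $\tilde O(n^{\delta})$ rounds,\footnote{$\tilde O$ suppresses factors polylogarithmic in $n$.} the precise bound being $O(n^{\delta}\ln^2n/\ln\ln n)$. The algorithm is \emph{fully-distributed}: each node has $o(n)$ memory, performs $o(n)$ work per round, and carries a comparable share of the computation.

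Their algorithm has two phases. The first splits the nodes at random into about $n^{1-\delta}$ classes and finds a spanning cycle of each class by rotations. The second combines these cycles. For $\delta=1/2$, it runs the rotation algorithm again on an auxiliary graph of ``hypernodes''. For general $\delta$, it merges cycles in pairs over $O(\log n)$ levels. Each merge has to search for two suitably aligned edges, agree on one such pair, and renumber the nodes.

In this paper we show that the second phase can be deleted. Fix a \emph{root} in each class, and grow a path from it without ever moving the root. The other end of the path then visits the rest of the class as a sequence of independent uniform samples, even after the path has become spanning. We can therefore wait until this end is adjacent to the root of the \emph{next} class. All classes do so at the same time, and their paths together form an HC.

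Our result, Theorem~\ref{thm:main}, has the same round bound and failure probability as that of~\cite{cfpp}, and it is fully-distributed in the same sense. It holds for every fixed $0<\delta\le1$ and $c\ge80$. It thus also contains Theorem~1 of~\cite{cfpp}, which is the case $\delta=1/2$, $c\ge86$. The analysis consists of three short lemmas. Two of them replace material that~\cite{cfpp} takes from elsewhere: the coupling with a ``relaxed'' rotation algorithm from~\cite{mu}, and the diameter theorem of~\cite{cl}. Our contribution is the simpler proof; we do not improve the running time.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:conc} lists open questions.

\subsection{Distributed Computing Model}\label{sec:model}

We use the synchronous CONGEST model~\cite{peleg}. The network $G=(V,E)$ is drawn from $G(n,p)$ on a fixed set of distinct $O(\log n)$-bit identifiers. A node starts out knowing its identifier, those of its neighbors, and the parameters $n$, $p$ and $\delta$. In one round it may send one \emph{word}, meaning $O(\log n)$ bits, along each incident edge. At the end, every node must output its two edges of the HC. The \emph{working memory} of a node is what it stores apart from its list of neighbors and the messages of the current round.

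Probabilities refer to both the graph and the private random choices of the nodes.\footnote{We let nodes sample exactly from explicit distributions. The algorithm draws $\tilde O(n^2)$ samples, and each can be simulated within total variation distance $n^{-4}$ in polylogarithmic time. This changes the failure probability by $o(1/n)$.} Throughout, $\delta$ is fixed and $n$ is large in terms of $\delta$.

\subsection{Other Related Work}\label{sec:related}

Levy, Louchard and Petit~\cite{llp} gave an earlier distributed algorithm, for $p=\omega(\sqrt{\log n}/n^{1/4})$. Two algorithms faster than that of~\cite{cfpp} appeared after it. Turau's~\cite{turau} takes $O(\log n)$ rounds, but requires $p\ge(\log n)^{3/2}/\sqrt n$; see~\cite{rvz} for a version in anonymous networks. Ghaffari and Li~\cite{gl} obtain $2^{O(\sqrt{\log n})}$ rounds already for degrees $C\log n$ with $C$ large. They simulate a PRAM algorithm on top of a hierarchical routing scheme, in a model that does not restrict local memory or computation. Frieze~\cite{frieze} surveys the wider literature.

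Our proof is closest to~\cite{cfpp} and to Mitzenmacher and Upfal~\cite[Section~5.6]{mu}. From~\cite{cfpp} we keep the random partition and the implementation of a rotation by flooding two integers. From~\cite{mu} we take the idea of making the end of the path uniformly random and then arguing as for the coupon collector. The process in~\cite{mu} sometimes reverses the whole path. We omit that move, since our root must stay in place.

Independent uniform neighbors are extracted from $G(n,p)$ in~\cite{mu} and by Nenadov, Steger and Su~\cite[Lemma~3.1]{nss}, using resampling. We obtain them by the standard device of Poisson multiplicities. The diameter bound is a standard expansion argument. Gluing spanning paths of node classes is also familiar from existence proofs; see, e.g.,~\cite{cfh}. What we add is the observation that the distributed rotation process can deliver the endpoints needed for gluing at no extra cost.

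\section{A Fully-Distributed Algorithm}\label{sec:alg}

Fix $0<\delta\le1$ and assume $80\ln n/n^{\delta}\le p\le1$. The algorithm has four parameters:
\begin{align*}
k&=\lfloor n^{1-\delta}\rfloor, & \lambda&=40\ln n/n^{\delta},\\
T&=\lceil 3n^{\delta}\ln n\rceil, & D&=2\lceil \ln n/\ln\ln n\rceil .
\end{align*}
There are $k$ classes. The rate $\lambda$ controls how many random neighbors each node receives. A path needs $T$ moves to span its class and at most $T$ more to reach a suitable endpoint. A flood within a class takes $D$ rounds.

\subsection{The Algorithm for $p\ge80\ln n/n^{\delta}$}

\subsubsection{High-Level Description}
Each node picks a uniformly random color modulo $k$. Let $V_i$ be the class of color $i$. Its \emph{root} $s_i$ is its node of smallest identifier, and we put $W_i=V_i\setminus\{s_i\}$. A \emph{gate} of $V_i$ is a node of $W_i$ that is adjacent in $G$ to $s_{i+1}$.

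Each class finds a spanning path from its root $s_i$ to some gate $g_i$. The output is
\begin{equation}\label{eq:cycle}
s_0\leadsto g_0\to s_1\leadsto g_1\to\cdots\to s_{k-1}\leadsto g_{k-1}\to s_0,
\end{equation}
where $\leadsto$ denotes such a path and $\to$ a single edge. This description includes the case $k=1$, where $s_{i+1}=s_i$.

\subsubsection{Lists of Random Neighbors}
Let
\[
\pi(x,y)=e^{-2\lambda}\frac{\lambda^{x+y}}{x!\,y!}\qquad(x,y=0,1,2,\dots)
\]
be the joint law of two independent Poisson variables of mean $\lambda$. For each edge $uv$ inside a class, the endpoint of smaller identifier draws a pair $(a_{uv},a_{vu})$ and sends it to the other endpoint. Each value $(x,y)\ne(0,0)$ is drawn with probability $\pi(x,y)/p$, and $(0,0)$ receives the remaining probability. This is possible because
\[
1-\pi(0,0)=1-e^{-2\lambda}\le2\lambda\le p .
\]
For non-adjacent $u,v$ in a class, set $a_{uv}=a_{vu}=0$.

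The \emph{list} of a node $v$ consists of $a_{vu}$ copies of each other node $u$ of its class, in uniformly random order. Let $H\subseteq G$ consist of the edges $uv$ inside classes with $a_{uv}+a_{vu}>0$. Every entry in the list of $v$ is a neighbor of $v$ in $H$.

\subsubsection{Moves}
Class $V_i$ maintains a path $v_1,\dots,v_\ell$ with $v_1=s_i$, initially the root alone. The last node $v_\ell$ is the \emph{head}. In a \emph{move}, the head reads the first unread entry $u$ of its list. (If there is none, the algorithm has failed.)
\begin{itemize}
\item If $u$ is not on the path, it is appended and becomes the head.
\item If $u=v_j$, the path is \emph{rotated} into
\[
v_1,\dots,v_j,\;v_\ell,v_{\ell-1},\dots,v_{j+1},
\]
and $v_{j+1}$ becomes the head.
\end{itemize}
In both cases the only edge that can be new is $v_\ell u$, the root stays first, and no node leaves the path.

A node represents the path by storing only its own position $\pos$, which is $0$ while it is off the path. A rotation is carried out by flooding $(j,\ell)$ through the class. Algorithm~\ref{alg:main} gives the details.

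\begin{algorithm}[t]
\caption{Chained paths (all classes run in parallel)}\label{alg:main}
\begin{algorithmic}[1]
\State Each node picks a color and sends it to its neighbors.
\State The nodes construct their lists and the graph $H$.
\State Each class finds its root by flooding the least identifier in $H$ for $D$ rounds.
\State Each root announces itself to its neighbors in $G$, so that the gates learn that they are gates.
\State Roots set $\pos\gets1$ and become heads; all other nodes set $\pos\gets0$.
\For{$t=1,\dots,2T$, allowing $D+1$ rounds for each $t$,}
  \If{$t\le T$ or the head is not a gate}
    \State The head reads its next entry $u$, sends its position $\ell$ to $u$, and ceases to be the head.
    \If{$\pos(u)=0$}
      \State $u$ sets $\pos\gets\ell+1$ and becomes the head.
    \Else
      \State $u$ floods $(j,\ell)$ in $H$, where $j=\pos(u)$.
      \State Nodes with $\pos>j$ set $\pos\gets\ell+j+1-\pos$.
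      \State The node now at position $\ell$ becomes the head.
    \EndIf
  \EndIf
\EndFor
\State Neighbors in $H$ exchange positions, and output their common edge if the positions differ by $1$.
\State The head of $V_i$ notifies $s_{i+1}$, and both output the edge between them.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We state the main theorem, and prove it after three lemmas.

\begin{theorem}\label{thm:main}
Fix $0<\delta\le1$ and let $80\ln n/n^{\delta}\le p\le1$. On $G(n,p)$, with $n$, $p$ and $\delta$ known to the nodes, Algorithm~\ref{alg:main} takes $O(n^{\delta}\ln^2n/\ln\ln n)$ rounds in the CONGEST model. With probability $1-O(1/n)$ the following hold.
\begin{enumerate}
\item[(a)] The output is a Hamiltonian cycle.
\item[(b)] Every node $v$ uses $O(\log n)$ words of working memory. It performs $\tilde O(1)$ work per round, except for $O(1)$ rounds in which it performs $\tilde O(\deg_G v)$ work.
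\item[(c)] If $p=c\ln n/n^{\delta}$ for a constant $c\ge80$, the total memory and the work per round of every node are $\tilde O(n^{1-\delta})=o(n)$.
\end{enumerate}
\end{theorem}

We use the Chernoff bound in the following form. If $X$ is binomial or Poisson and $0<\varepsilon\le1$, then
\begin{align}
\Pr[X\le(1-\varepsilon)\mu]&\le e^{-\varepsilon^2\mu/2}&&\text{if }\mathbb EX\ge\mu,\label{eq:low}\\
\Pr[X\ge(1+\varepsilon)\mu]&\le e^{-\varepsilon^2\mu/3}&&\text{if }\mathbb EX\le\mu.\label{eq:up}
\end{align}
See~\cite[Theorems~4.4 and~4.5]{mu}. The proofs there need only the inequality $\mathbb Ee^{zX}\le\exp((e^z-1)\mathbb EX)$, so they cover this form.

Each $|V_i|$ is binomial with mean $n/k=(1+o(1))n^{\delta}$. Hence, with probability at least $1-ne^{-\Omega(n^{\delta})}$,
\begin{equation}\label{eq:size}
0.9\,n^{\delta}\le|W_i|\le1.1\,n^{\delta}\qquad\text{for all }i.
\end{equation}
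From now on we \emph{fix a coloring that satisfies}~\eqref{eq:size}. This fixes the roots and reveals nothing about $G$. We write $M=|W_i|=|V_i|-1$ for the class under discussion, and put $d=\lceil16\ln n\rceil$.

\begin{lemma}\label{lem:lists}
The lists are independent. Given its length, the list of $v\in V_i$ is a sequence of independent uniform elements of $V_i\setminus\{v\}$. With probability $1-O(1/n)$, every list has at least $d$ entries and every node $v$ satisfies $\sum_u(a_{vu}+a_{uv})\le176\ln n$.
\end{lemma}

\begin{proof}
Two nodes $u,v$ of a class are adjacent with probability $p$. So $(a_{uv},a_{vu})$ takes each value $(x,y)\neq(0,0)$ with probability $p\cdot\pi(x,y)/p$, and therefore has law $\pi$. Different pairs are independent. Thus all the $a_{vu}$ are independent Poisson variables of mean $\lambda$, and the lists are independent.

Take any sequence of length $r$ over $V_i\setminus\{v\}$, in which $u$ occurs $r_u$ times. It is the list of $v$ with probability
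\[
\prod_u\frac{e^{-\lambda}\lambda^{r_u}}{r_u!}\cdot\frac{\prod_u r_u!}{r!}=\frac{e^{-\lambda M}\lambda^r}{r!}.
\]
This depends only on $r$, which proves the second assertion.

The length of the list is Poisson with mean $\lambda M\ge36\ln n$. By~\eqref{eq:low}, it is at most $18\ln n$ with probability at most $n^{-4}$. The sum $\sum_u(a_{vu}+a_{uv})$ is Poisson with mean $2\lambda M\le88\ln n$. By~\eqref{eq:up}, it exceeds $176\ln n$ with probability at most $n^{-29}$. Take a union bound over $v$.
\end{proof}

For the analysis only, \emph{pad} the list of each $v\in V_i$ to an infinite sequence by appending independent uniform elements of $V_i\setminus\{v\}$. By Lemma~\ref{lem:lists}, all entries of all padded lists are independent and uniform.

The \emph{free run} of a class is the process that makes moves forever, reading from the padded lists and ignoring gates. Its ``path'' is just a sequence of distinct nodes, since a padding entry need not be a neighbor. Let $h_t$ be its head after $t$ moves. The next lemma is the core of the proof.

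\begin{lemma}\label{lem:heads}
In the free run of $V_i$, the heads $h_1,h_2,\dots$ are independent and uniform on $W_i$. With probability $1-O(1/n)$, for every $i$, each node of $W_i$ occurs
\begin{enumerate}
\item[(i)] at least once among $h_1,\dots,h_T$;
\item[(ii)] at least once among $h_{T+1},\dots,h_{2T}$;
\item[(iii)] at most $d$ times among $h_1,\dots,h_{2T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the entries read so far. They determine the earlier heads and the current path $v_1,\dots,v_\ell$. The next entry $u$ has not been read, so it is uniform on $V_i\setminus\{v_\ell\}$. The new head is the image of $u$ under the map
\[
v_j\mapsto v_{j+1}\ \ (1\le j<\ell),\qquad w\mapsto w\ \ (w\text{ off the path}).
\]
This is a bijection from $V_i\setminus\{v_\ell\}$ to $V_i\setminus\{v_1\}=W_i$. So the new head is uniform on $W_i$, whatever the past.

A given node of $W_i$ is therefore missed by $T$ consecutive heads with probability
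\[
(1-1/M)^T\le e^{-T/M}\le n^{-2}.
\]
The number of its occurrences among $h_1,\dots,h_{2T}$ is binomial with mean $2T/M\le8\ln n$. By~\eqref{eq:up}, this number exceeds $d$ with probability at most $n^{-8/3}$. Take a union bound over the nodes.
\end{proof}

The last lemma shows that $D$ rounds suffice for a flood.

\begin{lemma}\label{lem:diam}
With probability $1-O(1/n)$, every graph $H[V_i]$ has diameter at most $D$.
\end{lemma}

\begin{proof}
For a nonempty $S\subseteq V_i$, let $N(S)$ consist of $S$ and the first $d$ entries of the padded list of each node in $S$. We claim that, with probability $1-O(n^{-2})$, every such set in every class satisfies
\begin{equation}\label{eq:expand}
|N(S)|>|V_i|/2\quad\text{or}\quad|N(S)|\ge|S|\ln n .
\end{equation}

Fix $S$ and reveal its $d|S|$ entries one at a time. Let $U$ consist of $S$ and the entries revealed so far. Call the next entry \emph{good} if it lies outside $U$, or if already $|U|>|V_i|/2$. It lies outside $U$ with probability $(|V_i|-|U|)/(|V_i|-1)$, so it is good with probability at least $1/2$, whatever the past. The number of good entries thus stochastically dominates a binomial variable with mean $d|S|/2\ge8|S|\ln n$.

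If~\eqref{eq:expand} fails, every good entry enlarges $U$, so there are fewer than $|S|\ln n$ of them. By~\eqref{eq:low} with $\varepsilon=7/8$, this has probability at most $n^{-3|S|}$. There are at most $n^r$ sets of size $r$, and $\sum_{r\ge1}n^{r}n^{-3r}=O(n^{-2})$. This proves the claim.

Now suppose that~\eqref{eq:expand} always holds and that every list has at least $d$ entries (Lemma~\ref{lem:lists}). If $S$ is the ball of radius $r$ around a node in $H[V_i]$, then the ball of radius $r+1$ contains $N(S)$. So a ball grows by a factor of at least $\ln n$ at each step until it holds more than half of $V_i$. Since $(\ln n)^{D/2}\ge n$, every ball of radius $D/2$ holds more than half of $V_i$. Any two such balls meet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm takes
\[
2T(D+1)+D+O(1)=O\!\left(\frac{n^{\delta}\ln^2n}{\ln\ln n}\right)
\]
rounds. The classes flood along disjoint sets of edges, one flood at a time, so one word per edge per round is enough.

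A given class has no gate with probability $(1-p)^M\le e^{-pM}\le n^{-72}$. By~\eqref{eq:up}, a given node has degree above $2np$ in $G$ with probability at most $e^{-np/3}\le n^{-26}$. A union bound shows that, with probability $1-O(1/n)$, every class has a gate, all degrees are at most $2np$, and the conclusions of Lemmas~\ref{lem:lists}--\ref{lem:diam} hold. Assume all of this.

(a) By Lemma~\ref{lem:diam}, every flood reaches its whole class. So the roots and gates are identified correctly, and the positions are updated correctly.

In the first $2T$ moves of the free run, the root reads one entry. By Lemma~\ref{lem:heads}(iii), every other node reads at most $d$ entries. By Lemma~\ref{lem:lists}, none of these entries is padding. Hence the algorithm follows the free run until it stops moving, and its path is a path in $H$.

Every head lies on the path, and no node ever leaves it. By Lemma~\ref{lem:heads}(i), the path therefore spans $V_i$ from move $T$ onward. By Lemma~\ref{lem:heads}(ii), $h_t$ is a gate for some $t$ with $T\le t\le2T$, and the algorithm stops moving at the first such $t$. Each class thus ends with a spanning path from its root to a gate, and the output is the Hamiltonian cycle~\eqref{eq:cycle}.

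(b) A node stores its list, its neighbors in $H$, and $O(1)$ further words. By Lemma~\ref{lem:lists}, this is $O(\log n)$ words. In the $O(1)$ rounds of lines 1, 2 and 4, it goes through its neighbors in $G$ one at a time, keeping only nonzero pairs and the identifier of the next root. In all other rounds it handles only its $O(\log n)$ edges of $H$ and at most one further edge.

(c) Here all degrees are at most $2np=O(n^{1-\delta}\ln n)$, so the assertion follows from (b).
\end{proof}

\section{Conclusion}\label{sec:conc}

For fixed $0<\delta\le1$ and $p\ge80\ln n/n^{\delta}$, one run of the rotation process in each class is enough to find a Hamiltonian cycle of $G(n,p)$. Because the head is uniformly distributed, steering a path to the next root is no harder than closing it at its own, and no cycles need to be merged.

We leave two questions. First, a flood serves only to tell the nodes how the path is currently ordered. Can the floods be avoided by an equally simple algorithm, giving $O(n^{\delta}\log n)$ rounds? Second, for $\delta=1$ our algorithm has a single class and is essentially sequential. Is there a comparably short proof that $o(n)$ rounds suffice there, without the routing machinery of~\cite{gl}?

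\end{document}
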